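# Exact Tail Exponents for the Collision Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The collision estimator is the fraction of equal pairs in an iid sample. The known tail bounds that hold for every distribution lose at least a constant factor in the exponent. We determine both tails with their leading constants, by matching upper and lower bounds that are uniform in the distribution, the sample size and the deviation. As a consequence we find the sharp constant in the number of samples this estimator needs for collision entropy.

**Keywords:** collision estimation, large deviations, Rényi entropy

## 1 Introduction

### 1.1 Collision Estimation

Let $p_1\ge p_2\ge\dots>0$ be a distribution on a finite or countable alphabet with at least two symbols, which we call bins. Its collision probability is $Q=\sum_xp_x^2$. Draw $n\ge2$ independent samples and let $N_x$ count those in bin $x$. The standard unbiased estimator of $Q$ is

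$$\tilde Q=W\Big/\binom n2,\qquad W=\sum_x\binom{N_x}2 .$$

Skorski [1] proved that, with $v^2=Q/n^2+\sum_xp_x^3/n$,

$$\Pr[|\tilde Q-Q|>\epsilon]\le O(1)\exp\big(-\Omega(\min\{\epsilon^2/v^2,\ n\epsilon/p_1,\ n\sqrt\epsilon\})\big).\tag{1}$$

We replace the exponent in (1) by the true one.

### 1.2 Our Contribution

We measure deviations in numbers of pairs. Put

$$t=\frac{n^2\epsilon}2,\qquad t_{\max}=\frac{n^2(1-Q)}2,\qquad \lambda_x=np_x,\qquad \mu=\frac{n^2Q}2,$$

$$\sigma^2=n^3\Big(\sum_xp_x^3-Q^2\Big),\qquad \tau=1+\sqrt\mu+\sigma .$$

Write $D$ for relative entropy and $\|\cdot\|$ for the Euclidean norm. The upper tail involves two rate functions. The first is an infimum over distributions $q$:

$$J(u)=\inf\Big\{nD(q\|p):\ \tfrac{n^2}2(\|q\|^2-Q)\ge u\Big\}.$$

The second is $\psi^*(s)=\sup_{0\le\theta<1/\lambda_2}(\theta s-\psi(\theta))$, where

$$\psi=\sum_{x\ge2}\psi_{\lambda_x},\qquad \psi_a(\theta)=\frac{a^2}2(e^\theta-1-\theta)+\frac12\sum_{r\ge3}\frac{(a\theta)^r}r .$$

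With $F_\theta(a)=\sum_{k\ge0}e^{-\theta\binom k2}a^k/k!$, define

$$I_+(t)=\inf_{0\le s\le\min(t,\,n^{3/2})}\{J(t-s)+\psi^*(s)\},\tag{2}$$

$$I_-(t)=\sup_{\theta\ge0,\ y>0}\Big\{n+n\log y-\theta(\mu-t)-\sum_x\log F_\theta(y\lambda_x)\Big\}.\tag{3}$$

Formula (2) applies for $t\le t_{\max}$. Beyond that we set $I_+=\infty$.

**Theorem 1 (Exact Tails of Collision Estimator).** *For every $\eta\in(0,1)$ there is $K$, depending only on $\eta$, such that the following holds for all $p$, $n$ and $\epsilon\le1$ with $t\ge K\tau$.*

*(a) For either sign,*
$$e^{-I_\pm((1+\eta)t)}\le\Pr[\pm(\tilde Q-Q)\ge\epsilon]\le e^{-I_\pm((1-\eta)t)} .$$

*(b) If $\epsilon\le(1-\eta)(1-Q)$, then also*
$$e^{-(1+\eta)I_+(t)}\le\Pr[\tilde Q-Q\ge\epsilon]\le e^{-(1-\eta)I_+(t)} .$$

Part (a) determines the high-confidence error radius at each distribution up to a factor $1+o(1)$. No relation between $n$ and the alphabet size is assumed.

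**Remark 2 (Intuition: shift and overdispersion).** A sample can have too many collisions because it imitates another distribution $q$, for instance by overloading the heaviest bin. This costs $J$. Alternatively, many bins can keep their means and fluctuate too much. This costs $\psi^*$, which is a Poisson rate for sparse samples and a weighted chi-square rate for dense ones. Formula (2) takes the cheapest combination. The lower tail is produced by one exponential tilt of all bins.

**Remark 3 (Scope).** We have
$$\mathbf{Var}\,W=\tbinom n2Q(1-Q)+n(n-1)(n-2)\Big(\sum_xp_x^3-Q^2\Big)\le\mu+\sigma^2,$$
and $\tau\asymp1+\sqrt{\mathbf{Var}\,W}$ when $Q\le1/2$. In the omitted range $t=O(\tau)$ the exponent in (1) is bounded. We do not give an explicit value of $K$, and we do not claim (b) for the lower tail.

Discarding constants gives a closed form.

**Corollary 4 (Closed-Form Bound).** *There are absolute constants $c,K>0$ such that for $t\ge K\tau$,*
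$$\Pr[|\tilde Q-Q|\ge\epsilon]\le2\exp\Big(-c\min\Big\{\frac{t^2}{\sigma^2},\ t\log\Big(1+\frac t\mu\Big),\ \sqrt t\log\Big(1+\frac{\sqrt t}{\lambda_1}\Big)\Big\}\Big).$$

This already implies (1), because $\log(1+u)\ge\frac12\min(u,1)$. It gains two logarithms and replaces $\sum_xp_x^3$ by $\sum_xp_x^3-Q^2$, which vanishes for uniform $p$.

#### 1.2.1 Related Work

Bounds of the type (1) can also be obtained from the U-statistic inequality of Giné, Latała and Zinn [3]. The most recent general result we know is due to Skórski [2]. It covers collisions of every order and settles the minimax sample size for integer-order Rényi entropy up to constants. For pairs it gives $|\sqrt W-\sqrt{\mathbf EW}|=O(1+(\mathbf EW)^{1/4}\sqrt\ell+\ell)$ with probability $1-2e^{-\ell}$. These inequalities do not identify the exponent. Theorem 1 does, though only for pairs.

Sharp constants were known in particular regimes. For fixed finitely supported $p$ and fixed $\epsilon$ they follow from Sanov's theorem, see Hoeffding [4]. Mirakhmedov [5] treats moderate deviations of sums over multinomial cells, and Gamboa, Klein and Prieur [6] treat conditioned sums of identically distributed terms. For testing uniformity on $k$ symbols, Huang and Meyn [7] find the error exponents of coincidence tests when $n=o(k)$. Gupta and Price [8] prove the Gaussian exponent for the collision tester when $n\asymp k$ and the error probability satisfies $\log n\ll\log(1/\delta)\ll n^{1/13}$. Following Peebles, they also show that one overloaded bin destroys this exponent at much higher confidence.

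The competition between a bulk term and one large summand goes back to Nagaev [9]. Under a fixed total it is known as condensation [10].

#### 1.2.2 Outline of Techniques

**Conditioning.** We condition on the tail event and split the relative entropy among coordinates, a method used by Csiszár [11] and by Kozma and Samotij [12]. The usual comparison with Poisson bins loses $\frac12\log n$, which can exceed the exponent $L$ itself. Averaging over subsets of bins, as in Han's inequality [13], reduces the loss to $O(\log L)$.

**Localization.** A squared Poisson variable has no positive exponential moments. We show that the histogram can be confined at negligible cost to a box of side $o(\sqrt t)$. Large jumps are then recorded in the position of the box, and inside it the exponential moments have the right leading constant.

**Change of Measure.** For the matching bounds we construct independent bins that realize the deviation, and then correct the sample size. The bins are negative binomial for the upper tail and tilted Poisson for the lower tail.

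### 1.3 Applications

#### 1.3.1 Application to Uniformity Testing

For $p$ on $k$ symbols let $\chi=kQ-1$, which is $k$ times the squared Euclidean distance from the uniform distribution.

**Corollary 5 (Collision Tester).** *Let $\alpha,\delta\in(0,1]$ and $\ell=\log(2/\delta)$. The test that rejects when $\tilde Q>(1+\alpha)/k$ distinguishes $\chi\le\alpha/2$ from $\chi\ge2\alpha$ with error probability at most $\delta$, using*
$$n=O\big(\sqrt{k\ell}/\alpha+\ell/\alpha+\ell\sqrt{k/\alpha}\big).$$

The bound in [1] is $O(\ell\sqrt k/\alpha)$ and assumes $\alpha\ge k^{-1/2}$. This application needs only Corollary 4. The next one uses the exact constants.

#### 1.3.2 Application to Rényi Entropy Estimation

The collision entropy $-\log Q$ is estimated by $-\log\tilde Q$.

**Corollary 6 (Sharp Constant for Collision Entropy).** *Fix $\Delta>0$ and let $c_\Delta=1-(1+\Delta/2)e^{-\Delta/2}$. As $n\sqrt Q\to\infty$, uniformly in $p$,*
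$$\Pr[|\log\tilde Q-\log Q|\ge\Delta]\le\exp\big(-(c_\Delta+o(1))\,n\sqrt Q\big).$$
*Equality holds if $p_1\to0$ and $p_1^2/Q\to1$.*

Thus $(1+o(1))\log(1/\delta)/(c_\Delta\sqrt Q)$ samples give error probability $\delta$ as $\delta\to0$, and for this estimator the constant cannot be lowered. The results of [1, 2] give the order of this sample size.

### 1.4 Organization

Section 2 develops the properties of the rate functions. Section 3 derives the corollaries, Section 4 proves Theorem 1, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Relative Entropy

We use three standard facts. First, if $\nu(B)=1$, then
$$\mathbf E_\nu f\le D(\nu\|\pi)+\log\mathbf E_\pi[e^f;B].\tag{4}$$
Second, the divergence from a product measure is at least the sum of the divergences of the marginals. Third, applying one Markov kernel to both measures does not increase $D$. In particular, for every event $A$,
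$$\nu(A)\log(1/\pi(A))\le D(\nu\|\pi)+\log2.\tag{5}$$

Let $\phi(u)=e^u-1-u$ and $h(u)=(1+u)\log(1+u)-u$. The ratio $h(u)/u^2$ decreases on $[-1,\infty)$, so $h(|u|)\le h(u)\le u^2$. For $z\ge0$, the quantity $ah(z/a)$ decreases in $a$ and is at least $\frac z2\log(1+z/a)$. Bernoulli's inequality, applied to $(1+z/a)^{\beta z/4}$, then gives
$$e^{-\beta ah(z/a)}\le\frac{16a^2}{\beta^2z^4}\qquad(\beta>0,\ z\ge4/\beta).\tag{6}$$

### 2.2 Loads and Profiles

Put $\bar\lambda=nQ\le\lambda_1$. Then $2\mu=\|\lambda\|^2=n\bar\lambda$ and $\sigma^2=\sum_x\lambda_x(\lambda_x-\bar\lambda)^2$.

A *load* is a nonnegative vector $m$ with sum $n$. We always write $z=m-\lambda$ and $H_x=\lambda_xh(z_x/\lambda_x)$, and we set
$$H(m)=\sum_xH_x=nD(m/n\,\|\,p),\qquad G(m)=\tfrac12\|m\|^2-\mu=\langle\lambda,z\rangle+\tfrac12\|z\|^2 .$$
For $t\le t_{\max}$, the rate $I_+(t)$ is the infimum of $H(m)+\psi^*(s)$ subject to $G(m)+s\ge t$ and $0\le s\le n^{3/2}$.

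For integers $k\ge0$ let
$$Y_a(k)=\tfrac12\big((k-a)^2-k\big)=\tbinom k2-ak+\tfrac{a^2}2 .$$
Under $\mathrm{Poi}(a)$ it has mean $0$ and variance $a^2/2$. The identity $2(Y_a+a)=(k-1-a)^2+(k-1)$ gives
$$Y_a\ge-a,\qquad k(k-1-a)^2\le2(Y_a+a)^2+a^2.\tag{7}$$
If $N$ has mean $a$, the two expressions for $Y_a$ give
$$\mathbf EY_a^2=\begin{cases}O\big(a^2+\mathbf E(N-a)^4\big),&a\ge1,\\ O\big(a^2+\sum_{j=2}^4\mathbf E\binom Nj\big),&a\le1.\end{cases}\tag{8}$$

A *profile* is a family of laws $\nu_x$ on the nonnegative integers whose means $m_x$ form a load. Write
$$d_x=D(\nu_x\|\mathrm{Poi}(m_x)),\qquad s_x=\mathbf E_{\nu_x}Y_{m_x}=\tfrac12(\mathbf{Var}\,\nu_x-m_x).$$
The *gain* and *cost* of the profile are
$$\text{gain}=\sum_x\mathbf E_{\nu_x}\tbinom N2-\mu=G(m)+\sum_xs_x,$$
$$\text{cost}=\sum_xD(\nu_x\|\mathrm{Poi}(\lambda_x))=H(m)+\sum_xd_x .$$

Let $\Phi(u)=\sqrt u\log(1+\sqrt u/\lambda_1)$. This function increases, while $\Phi(u)/u$ decreases and is at most $1/\lambda_1$. The monotonicity properties of $h$ give
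$$H(m)\ge\lambda_1h(\|z\|/\lambda_1)\ge\tfrac12\Phi(\|z\|^2).\tag{9}$$
For $\theta\le1/(2\lambda_1)$ we have $\psi(\theta)\le2\mu\phi(\theta)\le\mu\theta(e^\theta-1)$. Hence
$$\psi^*(s)\ge\frac s2\min\Big\{\log\Big(1+\frac s{2\mu}\Big),\frac1{2\lambda_1}\Big\}.\tag{10}$$
For $a\ge1$ we have $\psi(a\theta)\ge a^2\psi(\theta)$, and therefore $\psi^*(as)\le a^2\psi^*(s)$.

### 2.3 Shifting the Means

Call a load *aligned* if $m_x/\lambda_x$ is nonincreasing in $x$.

**Lemma 7 (Properties of $J$).** *Let $0\le u\le t_{\max}$.*

*(a) $J(u)$ is the infimum of $H$ over aligned loads with $G=u$. Every aligned load satisfies $G(m)=\sum_x|z_x||\lambda_x-b|+\frac12\|z\|^2$ for some $b\in[0,\lambda_1]$.*

*(b) $J(au)\le\sqrt a\,J(u)$ for $0\le a\le1$, and $J(u)=O(\Phi(u))$.*

*(c) If $u'=u+a^2(t_{\max}-u)$ with $0\le a\le\frac12$, then*
$$J(u')-J(u)\le\min\Big\{\frac{u'-u+4au'}{\lambda_1},\ 2an\log\Big(1+\frac{\sqrt{2u'}}{\lambda_1}\Big)\Big\}.$$

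*Proof.* Divide $[0,1)$ into consecutive intervals of lengths $p_x$ and view $m_x/\lambda_x$ as a step function. Rearrange it decreasingly and average over each interval. This produces an aligned load. By Jensen's inequality $H$ does not increase. The new load majorizes the old one, so $G$ does not decrease.

For an aligned load, $z_x$ changes sign at most once, so some $b\in[0,\lambda_1]$ has $z_x(\lambda_x-b)\ge0$ for all $x$. Since $\sum_xz_x=0$, the formula for $G$ follows. For $0\le a\le1$ the load $\lambda+az$ is aligned, with $G\ge a^2G(m)$ and $H\le aH(m)$. Together with continuity in $a$, this proves (a) and the first claim of (b).

Let $\mathbf e_1$ be the first unit vector. For aligned $m$ we have $nm_1\ge\|m\|^2$, and
$$G((1-a)m+an\mathbf e_1)=G(m)+a(1-a)(nm_1-\|m\|^2)+a^2(t_{\max}-G(m)).\tag{11}$$
Take $m=\lambda$ and $a^2=u/t_{\max}$. The resulting load has $G\ge u$. Because $1-p_1\le1-Q$, it has $z_1\le\sqrt{2u}$ and $\sum_{x\ge2}H_x\le2u/n$. Thus $H=O(\Phi(u))$, which proves (b).

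For (c), start from an aligned load with $G=u$ and follow the flow $\dot m=n\mathbf e_1-m$, which preserves alignment. By (11), $G$ reaches $u'$ within time $-\log(1-a)\le2a$. Along the way,
$$\dot H=n\log(m_1/\lambda_1)-H,\qquad \dot G=nm_1-2\mu-2G\ge nz_1-2G .$$
So $\dot H\le nz_1/\lambda_1\le(\dot G+2u')/\lambda_1$. Also $\dot H\le n\log(1+\sqrt{2u'}/\lambda_1)$, since $z_1^2\le2G$. Integrating gives both bounds. ∎

### 2.4 Overdispersed Bins

Let $\mathrm{NB}(a,w)$ be the negative binomial law obtained by mixing $\mathrm{Poi}(a\xi)$ over a gamma variable $\xi$ of mean $1$ and variance $w$. Its mean is $a$, its variance is $V=a(1+aw)$, and its fourth central moment is $V+(3+6w)V^2$. Its $j$-th factorial moment is $a^j\prod_{i<j}(1+iw)$. By (8),
$$\mathbf EY_a^2=O(a^2(1+w))\quad\text{when }aw=O(1).\tag{12}$$
Put $g(v)=v-\log(1+v)$. The ratio $g(v)/v^2$ is decreasing.

**Lemma 8 (Cost of Overdispersion).** *Let $d=D(\mathrm{NB}(a,w)\|\mathrm{Poi}(a))$. Then*
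$$d\le\big(1+a(1+w)\big)\frac{a^2h(w)}2,\qquad\text{and}\qquad d\le(1+4\sqrt w)\frac{g(aw)}2\ \text{ if }w\le1 .$$

*Proof.* The probability mass function gives
$$d=\mathbf E\sum_{0\le i<N}\log(1+iw)-h(aw)/w .$$
Using $\log(1+iw)\le i\log(1+w)$ and $h(v)\ge v^2/2-v^3/6$, we get $d\le a^2h(w)/2+a^3w^2/6$. The first bound follows from $w^2\le2(1+w)h(w)$.

For the second, put $U=w(N-a)/(1+aw)$, so that $\mathbf E[\xi\mid N]=1+U$. Differentiate the formula for $d$ using $\partial_a\mathbf Ef(N)=\mathbf E[\xi(f(N+1)-f(N))]$. This gives $\partial_ad=\mathbf Eh(U)$.

The moments above give $\mathbf EU^2=aw^2/(1+aw)\le w$ and $\mathbf EU^4\le10w\,\mathbf EU^2$. Since $h(u)\le(u^2+|u|^3)/2$, Cauchy–Schwarz yields $\partial_ad\le\frac12(1+4\sqrt w)\,aw^2/(1+aw)$. Integrate from $a=0$. ∎

### 2.5 Underdispersed Bins

**Lemma 9 (Duality for $I_-$).** *Every profile with gain at most $-t$ has cost at least $I_-(t)$.*

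*Conversely, suppose $I_-(t)<\infty$ and $0<t'<t$. Then some profile has gain $-t'$ and cost at most $I_-(t)$. It satisfies $s_x\le0$ and $\mathbf EY_{m_x}^2=O(m_x^2)$, and for some $b\in[0,\lambda_1]$,*
$$\|z\|^2\le\sum_x|z_x||\lambda_x-b|\le-2G(m)\le2t',\qquad \sum_xd_x\ge\frac{(\sum_xs_x)^2}{8\mu}.\tag{13}$$

*Proof.* For the first claim, apply (4) with $\pi=\mathrm{Poi}(\lambda_x)$ and $f(k)=k\log y-\theta\binom k2$, and sum over $x$.

Now consider the law proportional to $e^{-\theta\binom k2}a^k/k!$. Its mean is $M(a)=aF_\theta(e^{-\theta}a)/F_\theta(a)\le a$. Its density with respect to $\mathrm{Poi}(M(a))$ is log-concave, so the density exceeds $1$ on an interval. Subtracting from a convex function its chord over that interval shows that the law is below $\mathrm{Poi}(M(a))$ in convex order. (This is the classical crossing argument, see [14].)

Hence its variance is at most $M(a)$, and (8) gives the bound on $\mathbf EY^2$. The variance equals $aM'(a)$, so $M$ increases and $M(a)/a$ is nonincreasing. Also $M(a)\to\infty$ as $a\to\infty$.

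For each $\theta$ there is therefore a unique $y(\theta)$ for which the laws with $a=y\lambda_x$ form a profile. By dominated convergence and strict monotonicity, $y(\theta)$ and the gain are continuous in $\theta$. The gain is $0$ at $\theta=0$. At $(\theta,y(\theta))$ the expression in (3) equals $\text{cost}+\theta(\text{gain}+t)$. If the gain stayed above $-t'$ for all $\theta$, we would have $I_-(t)=\infty$. So the gain equals $-t'$ for some $\theta$, and there the cost is at most $I_-(t)$.

Since $\sum_xz_x=0$, continuity gives $b\in(0,\lambda_1]$ with $M(yb)=b$. By the two monotonicity properties, $m_x$ lies between $\lambda_x$ and $b$. Therefore
$$-2G(m)=\sum_x\big[(\lambda_x-b)^2-(m_x-b)^2\big]\ge\sum_x|z_x||\lambda_x-b|\ge\|z\|^2 .$$
Moreover $-G(m)=t'+\sum_xs_x\le t'$, and $\|m\|^2\le2\mu$.

Finally, under $\mathrm{Poi}(a)$ we have $\log\mathbf Ee^{-\beta Y_a}\le\beta^2a^2$ for all $\beta\ge0$. For $\beta a>1$ this follows from $Y_a\ge-a$. Otherwise use $e^u\le1+u+u^2$ for $u\le1$. So (4) gives $\beta|\sum_xs_x|\le\sum_xd_x+2\mu\beta^2$, and we optimize over $\beta$. ∎

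### 2.6 Regularity of the Rates

**Lemma 10 (Scaling and Continuity).**

*(a) $I_\pm(at)\le\sqrt a\,I_\pm(t)$ for $0<a\le1$.*

*(b) Let $n\ge4$, $t\ge1$, $0<\delta\le\eta/4$ and $(1+\delta)t\le(1-\eta)t_{\max}$. Then*
$$I_+((1+\delta)t)\le\big(1+O(\sqrt{\delta/\eta})\big)I_+(t).$$

*Proof.* The functions $\psi^*$ and $I_-$ are convex and vanish at $0$. (For $I_-$, apply Lemma 9 to the profile $\mathrm{Poi}(\lambda_x)$.) With Lemma 7(b) this gives (a). For (b), fix a small absolute constant $c<1/16$.

*Case $I_+(t)\ge c\Phi(t)$.* Keep $s$ fixed in (2), and apply Lemma 7(c) with $u=t-s$ and $u'=u+\delta t$. Here $a^2\le\delta t/(\eta t_{\max})\le1/4$. If $p_1\le1/2$, then $t_{\max}\ge n^2/4$, and we use the second bound of that lemma. If $p_1>1/2$, then $t/\lambda_1=O(\Phi(t))$, and we use the first. Either way the increase is $O(\sqrt{\delta/\eta}\,\Phi(t))$, which suffices.

*Case $I_+(t)<c\Phi(t)$.* Take a nearly optimal pair with $G(m)=t-s$ and $H(m)+\psi^*(s)<c\Phi(t)$. Define
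$$B=\{x:m_x\ge\lambda_x/2\},\qquad \kappa=\sum_{x\in B}z_x=\sum_{x\notin B}|z_x|,\qquad \zeta=z\mathbf 1_B-\kappa m/n .$$
Then $\kappa\le n$, $\kappa=O(H(m))$ and $|\zeta_x|\le2m_x$. So $m'=m+2\delta\zeta$ is a load. On $B$, both $z_x\log(m_x/\lambda_x)$ and $z_x^2/m_x$ are $O(H_x)$. Hence, summing over bins with $m_x>0$,
$$H(m')-H(m)\le2\delta\sum_x\zeta_x\log\frac{m_x}{\lambda_x}+4\delta^2\sum_x\frac{\zeta_x^2}{m_x}\le O(\delta)H(m).$$

Using $\langle m,z\mathbf 1_B\rangle\ge\langle m,z\rangle\ge G(m)$ and $\|m\|^2\le2n\lambda_1+2\|z\|^2$, we also get
$$\langle m,\zeta\rangle\ge G(m)-2\kappa\lambda_1-2\|z\|^2\ge G(m)-t/4 .$$
The last step holds for small $c$, because $\kappa\lambda_1=O(ct)$ and, by (9), $\|z\|^2\le2ct$. Thus $G(m')\ge G(m)+2\delta(3t/4-s)$.

If $s<t/4$, the pair $(m',s)$ is feasible for $(1+\delta)t$. If $s\ge t/4$, use $(m',(1+2\delta)s)$, which multiplies $\psi^*$ by at most $(1+2\delta)^2$. This pair is admissible because $s<n^{3/2}/2$. Indeed, otherwise $s\ge n\ge2\mu/\lambda_1$, and (10) would give $\psi^*(s)\ge\frac t{16}\log(1+1/\lambda_1)\ge\Phi(t)/16$. ∎

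## 3 Applications

*Proof of Corollary 4.* By Theorem 1(a) with $\eta=1/2$, it suffices to bound $I_\pm$ from below. For $|\beta|\le1/\lambda_1$, sum the inequalities $H_x\ge\beta_xz_x-\lambda_x\phi(\beta_x)$ with $\beta_x=\beta(\lambda_x-\bar\lambda)$. This gives $H(m)\ge\beta\langle\lambda,z\rangle-\beta^2\sigma^2$. So whenever $|\langle\lambda,z\rangle|\ge t/4$,
$$H(m)=\Omega(\min\{t^2/\sigma^2,\ t/\lambda_1\}),$$
and we recall that $t/\lambda_1\ge\Phi(t)$.

For $I_+$, one of $\langle\lambda,z\rangle$, $\|z\|^2/2$ and $s$ is at least $t/3$. Use the last display, (9) and (10) respectively. For $I_-$, take $t'=t/2$ in Lemma 9. Either $-\langle\lambda,z\rangle\ge t/4$, or $|\sum_xs_x|\ge t/4$ and the cost is $\Omega(t^2/\mu)$. ∎

*Proof of Corollary 5.* Let $\beta=\max(\alpha,\chi)$. An error requires $|\tilde Q-Q|\ge\beta/(2k)$, so we take $t=n^2\beta/(4k)$. We have
$$\mu\le\frac{n^2(1+\beta)}{2k},\qquad\lambda_1\le\frac nk+n\sqrt{\frac\beta k},\qquad\sigma^2\le\sum_x\lambda_x\Big(\lambda_x-\frac nk\Big)^2\le4\lambda_1t .$$
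For the stated $n$ with a large enough constant, each of $t^2/\mu$, $t^2/\sigma^2$, $t/\lambda_1$ and $\sqrt t$ exceeds a large multiple of $\ell$. In particular $t\ge K\tau$, and Corollary 4 applies. ∎

*Proof of Corollary 6.* Let $\Lambda=n\sqrt Q=\|\lambda\|$. The two deviations correspond to $t=|e^{\pm\Delta}-1|\Lambda^2/2$, while $\tau=O(\Lambda^{3/2})$. So Theorem 1(a) applies with $\eta$ arbitrarily small. The bounds below are continuous in $\Delta$, which absorbs the factors $1\pm\eta$.

*Upper tail.* By (9) and $\|z\|\ge\|m\|-\Lambda$,
$$J(u)\ge\Lambda h\big(\sqrt{1+2u/\Lambda^2}-1\big).$$
The right side has slope at most $1/(e\Lambda)$ in $u$. Choosing $\theta=1/(e\Lambda)$ shows that $\psi^*(s)\ge s/(e\Lambda)-O(1)$. Hence $I_+(t)\ge\Lambda h(e^{\Delta/2}-1)-O(1)$. Finally, $h(e^{\Delta/2}-1)\ge h(e^{-\Delta/2}-1)=c_\Delta$.

*Lower tail.* We may assume $I_-(t)=O(\Lambda)$. Apply Lemma 9 with $t'=t-1$. By (13), $\sum_xs_x=o(t)$, so $\|m\|=(e^{-\Delta/2}+o(1))\Lambda$. The negative part $z^-$ of $z$ satisfies $\|z^-\|\ge\Lambda-\|m\|$. The function $v\mapsto h(-\sqrt v)$ is convex and increasing, so Jensen's inequality gives
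$$H(m)\ge\Lambda\sum_x\frac{\lambda_x^2}{\Lambda^2}h(-z_x^-/\lambda_x)\ge\Lambda h(-\|z^-\|/\Lambda)\ge(c_\Delta-o(1))\Lambda .$$

*Equality.* Fix $0<\rho<e^{-\Delta/2}$. Take Poisson bins with $m_1=\rho\lambda_1$ and the other means scaled by a common factor $1+O(p_1)$. The gain is $(\rho^2-1+o(1))\Lambda^2/2$ and the cost is $(h(\rho-1)+o(1))\Lambda$. Apply the first part of Lemma 9 and let $\rho\uparrow e^{-\Delta/2}$. ∎

## 4 Proof of Main Result

### 4.1 Reduction to Sequences

If Theorem 1 failed for some $\eta$, it would fail along a sequence of triples $(p,n,t)$ with $t/\tau\to\infty$ and $t=O(n^2)$. We work along an arbitrary sequence with these two properties and pass to subsequences freely. Constants in $O(\cdot)$ may now depend on fixed parameters such as $\gamma$.

Along the sequence $n,t,\Phi(t)\to\infty$, while $\mu$, $\sigma^2$ and $\lambda_1^2$ are $o(t^2)$. Put
$$L_\pm(t)=-\log\Pr[\pm(W-\mu)\ge t].$$
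Since $\mathbf EW=\mu-\bar\lambda/2$, Chebyshev's inequality gives $L_\pm(t)\to\infty$.

**Proposition 11 (Matching Exponents).** *For every fixed $\eta\in(0,1)$, eventually*
$$I_\pm((1-\eta)t)\le(1+\eta)L_\pm(t)\qquad\text{and}\qquad L_\pm((1-\eta)t)\le(1+\eta)I_\pm(t).$$

This implies Theorem 1. The event in the theorem is $\pm(W-\mu)\ge(1-1/n)t\mp\bar\lambda/2$, and this threshold is $(1+o(1))t$. For small fixed $\gamma$, its exponent therefore eventually lies between
$$I_\pm((1-2\gamma)t)/(1+\gamma)\quad\text{and}\quad(1+\gamma)I_\pm((1+2\gamma)t).$$
Take $\gamma$ small in terms of $\eta$. Parts (a) and (b) of the theorem then follow from the corresponding parts of Lemma 10.

It remains to prove Proposition 11. Additive $O(1)$ errors are harmless there, because $L_\pm\to\infty$.

### 4.2 From Events to Profiles

**Lemma 12 (Splitting the Entropy).** *Let $A$ be a set of histograms of probability $e^{-L}$, with $1\le L<\infty$. Let $\nu_x$ be the law of $N_x$ given $A$, and let $x^*$ maximize $m_x$. Then*
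$$H(m)+\sum_{x\ne x^*}d_x\le L+O(\log 2L).$$

*Proof.* Let $\nu$ be the conditional law of the histogram. Put $q=m/n$ and let $P_q$ be the multinomial law with parameters $n,q$. Since $\log(P_q/P_p)=\sum_xN_x\log(m_x/\lambda_x)$,
$$L=D(\nu\|P_p)=H(m)+D(\nu\|P_q).$$

Let $r=\lceil L\rceil+1$, and let $B$ be a set of bins with $q(B)\ge1/r$. Under $P_q$, the density of $(N_x)_{x\notin B}$ with respect to $\prod_{x\notin B}\mathrm{Poi}(m_x)$ is at most
$$\frac{\max_k\Pr[\mathrm{Poi}(nq(B))=k]}{\Pr[\mathrm{Poi}(n)=n]}\le\frac{(nq(B))^{-1/2}}{(e\sqrt n)^{-1}}\le e\sqrt r .$$
Data processing and superadditivity give $\sum_{x\notin B}d_x\le D(\nu\|P_q)+\log(e\sqrt r)$.

List the support of $q$ as $x_0=x^*,x_1,\dots$ in decreasing order of mass. Off this support $d_x=0$. For $1\le j\le r$ let $B_j=\{x_0,x_j,x_{j+r},x_{j+2r},\dots\}$. The list splits into blocks of length at most $r$, each beginning with a member of $B_j$, so $q(B_j)\ge1/r$. Each $x_i$ with $i\ge1$ lies in exactly one $B_j$. Averaging over $j$ gives
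$$(1-1/r)\sum_{x\ne x^*}d_x\le D(\nu\|P_q)+\log(e\sqrt r),$$
which proves the claim. ∎

### 4.3 From Profiles to Events

**Lemma 13 (Realizing a Profile).** *Suppose a sequence of profiles satisfies $\mathbf{Var}\,\nu_x=O(m_x)$ uniformly in $x$. Suppose also that, for some $b\in[0,\lambda_1]$,*
$$\sum_x\mathbf EY_{m_x}^2=O(\mu+t),\qquad\|z\|^2+\sum_x|z_x||\lambda_x-b|=O(t).$$
*Then for every fixed $\gamma>0$,*
$$-\log\Pr\big[|W-\mu-\mathrm{gain}|\le\gamma t\big]\le(1+o(1))\,\mathrm{cost}+O(1).$$

*Proof.* We have $\|m\|^2\le4\mu+2\|z\|^2=o(t^2)$. Since $\sum_xz_x=0$,
$$\sum_x(m_x+\lambda_x)(m_x-\bar\lambda)^2\le2(2\lambda_1+\|z\|)\|z\|^2+4\sigma^2+2\sum_xz_x\big[(\lambda_x-\bar\lambda)^2-(b-\bar\lambda)^2\big].\tag{14}$$
The bracket is at most $2\lambda_1|\lambda_x-b|$ in absolute value, so (14) is $o(t^2)$.

Draw independent counts $N'_x\sim\nu_x$, with total $n'$ and collision count $W'$. Up to an additive constant,
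$$W'-\bar\lambda n'=\sum_xY_{m_x}(N'_x)+\sum_x(m_x-\bar\lambda)N'_x .$$
By the hypotheses and (14), this has variance $o(t^2)$. Thus $W'+\bar\lambda(n-n')=\mu+\mathrm{gain}+o(t)$ in probability.

Put $r=|n'-n|$, so that $\mathbf Er^2=O(n)$. If $n'>n$, delete $r$ samples uniformly at random. If $n'<n$, add $r$ fresh samples from $p$. Let $W''$ be the new collision count.

Deleting a sample in bin $x$ removes $N'_x-1$ pairs, and adding one creates $N'_x$ pairs. The only correction comes from collisions among the $r$ affected samples. Cauchy–Schwarz therefore gives
$$\mathbf E\big[\,|W''-W'-\bar\lambda(n-n')|\ \big|\ N'\big]\le r\sqrt{T/n}+(r/n)^2(W'+\mu),$$
where
$$T=\sum_x\big[N'_x(N'_x-1-\bar\lambda)^2+\lambda_x(N'_x-\bar\lambda)^2\big].$$
By (7) and (14), $\mathbf ET=o(t^2)$. Also $\mathbf E(W'+\mu)/n=O(1+\max_xm_x+\lambda_1)=o(t)$. As $r/\sqrt n$ is bounded in probability, $W''=\mu+\mathrm{gain}+o(t)$ in probability.

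The same deletion and addition procedure maps $\prod_x\mathrm{Poi}(\lambda_x)$ to the law of the true histogram. So the corrected histogram has divergence at most the cost from the true one. Now apply (5). ∎

### 4.4 Concluding the Lower Tail

Suppose $L_-(t)<\infty$, and apply Lemma 12 to $A=\{W\le\mu-t\}$. On $A$ every count is at most $1+\sqrt{2\mu}=o(t)$. Replace $\nu_{x^*}$ by $\mathrm{Poi}(m_{x^*})$. This raises the gain by at most $m_{x^*}/2=o(t)$, and the new cost is at most $(1+o(1))L_-(t)$. Lemma 9 gives the first inequality of Proposition 11.

For the second, suppose $I_-(t)<\infty$ and take the profile of Lemma 9 with $t'=(1-\eta/2)t$. It satisfies the hypotheses of Lemma 13, which we apply with $\gamma=\eta/2$.

### 4.5 Localizing the Histogram

For the upper tail put
$$R=\min\{\sqrt n,(t\tau)^{1/4}\},\qquad\delta=R/\sqrt t,\qquad\theta_0=\Phi(t)/t .$$
Then $R\to\infty$, $R^4\ge\mu$ and $\delta\to0$. After passing to a subsequence we are in one of two cases.

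- **(G)** $\theta_0\to0$.
- **(P)** $\theta_0$ is bounded away from $0$. Then $\lambda_1=\sqrt t/(e^{\theta_0\sqrt t}-1)\le e^{-\theta_0\sqrt t/2}$ eventually.

**Lemma 14 (Small Boxes Are Cheap).** *Let $A$ be a set of histograms of probability $e^{-L}>0$, with $L\to\infty$. Then $A$ has a subset of probability $e^{-(1+o(1))L}$ on which each $N_x$ stays in an interval of length $2R$.*

*Proof.* Let $\omega_x$ be $(N_x-\lambda_x)/R$ rounded toward zero. The vector $\omega$ is finitely supported, and its values partition the histograms into boxes of side at most $2R$. For finitely supported real $(b_x)$,
$$\mathbf Ee^{\sum_xb_xN_x}=\Big(1+\sum_xp_x(e^{b_x}-1)\Big)^n\le\exp\sum_x\lambda_x(e^{b_x}-1).$$
Chernoff's bound therefore gives $\Pr[\omega]\le\exp(-\sum_x\lambda_xh(|\omega_x|R/\lambda_x))$. For fixed $\beta\in(0,1)$, inequality (6) eventually gives
$$\sum_\omega\Pr[\omega]^\beta\le\prod_x\Big(1+2\sum_{k\ge1}\frac{16\lambda_x^2}{\beta^2k^4R^4}\Big)\le e^{70/\beta^2}.$$
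Hence $\Pr[A]\le e^{70/\beta^2}\max_\omega\Pr[A\cap\omega]^{1-\beta}$. Since $\beta$ is arbitrary, the claim follows. ∎

### 4.6 Fluctuations in Single Bins

**Lemma 15 (Truncated Exponential Moment).** *Fix $C,\gamma>0$. Uniformly over $0<a\le2\lambda_1$ and $0<\theta\le C\theta_0$ with $a\theta\le1-\gamma$, a variable $N\sim\mathrm{Poi}(a)$ satisfies*
$$\log\mathbf E\big[e^{\theta Y_a(N)};\,|N-a|\le2R\big]\le(1+o(1))\psi_a(\theta).$$

*Proof.* It suffices to treat an arbitrary sequence of admissible pairs $(a,\theta)$. Write $Y=Y_a(N)$ and $Z=|N-a|$. Since $\mathbf EY=0$ and $1+\theta Y\ge0$, the left side is at most
$$\mathbf E[\phi(\theta Y);Z\le2R].\tag{15}$$

*Case (P).* Here $ae^{6\theta R}\to0$. The values $N=0,1$ contribute $O(\theta^2a^3)$ to (15). The value $N=2$ contributes at most $a^2\phi(\theta)/2$. For $3\le k\le a+2R$ we have $0\le Y_a(k)\le k^2/2\le2Rk$. These values contribute at most
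$$\theta^2\sum_{k\ge3}\frac{k^4(ae^{2\theta R})^k}{k!}=O(\theta^2a^3e^{6\theta R})=o(\theta^2a^2).$$
The claim follows from $\psi_a(\theta)\ge a^2\phi(\theta)/2\ge\theta^2a^2/4$.

*Case (G).* Put $U=ah(Z/a)$. Chernoff's bound gives $\Pr[U\ge u]\le2e^{-u}$. So for fixed $\rho<1$, the variables $e^{\rho U}$ are uniformly integrable over all $a$.

Let $v=2R/a$ and $\ell=2R/\log(1+v)$. On $\{Z\le2R\}$ we have $Y\le Z^2/2\le\ell U$. If $v\le\gamma/2$, then $\theta\ell\le\theta a(1+v)\le1-\gamma/2$. If $v>\gamma/2$, we use $\sqrt t/\lambda_1\le v/\delta$ to get
$$\theta\ell\le2C\delta\,\frac{\log(1+v/\delta)}{\log(1+v)}=O\big(\delta\log(1/\delta)\big)=o(1).$$
So eventually
$$\theta Y\le(1-\gamma/2)U\quad\text{on }\{Z\le2R\}.\tag{16}$$

Pass to a subsequence with $a\theta\to c$. If $c>0$, then $a\to\infty$, and $\theta Y$ converges in law to $c(\chi_1^2-1)/2$. By (16) and uniform integrability, the limit superior of the left side of the lemma is at most $-\frac12(c+\log(1-c))$. This positive number is the limit of $\psi_a(\theta)$.

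If $c=0$, fix $\beta>0$. The event $\{\theta Y\le\beta\}$ contributes at most $e^\beta\theta^2\mathbf EY^2/2\le e^\beta\psi_a(\theta)$ to (15). Its complement has probability at most $a^2\theta^2/(2\beta^2)\to0$, and on it $Z^2\ge2\beta/\theta\to\infty$. There (6) and (16) give, for $Z\le2R$,
$$\phi(\theta Y)\le\theta^2Z^4e^{(1-\gamma/2)U}=O(\theta^2a^2)\,e^{(1-\gamma/4)U}.$$
By uniform integrability this part contributes $o(\theta^2a^2)$. Let $\beta\to0$. ∎

Fix $\gamma\in(0,1/10)$. Given a load, call bin $x$ *displaced* if $|z_x|>\gamma\lambda_x$. Displaced bins satisfy
$$\lambda_x+m_x=O(H_x).\tag{17}$$

**Lemma 16 (Displaced Bins Contribute Little).** *If $\nu_x$ is supported in an interval of length $2R$, then $s_x\le\min(2R^2,Rm_x)$. If $x$ is also displaced, then $s_x\le o(1)(H_x+d_x)/\theta_0$, uniformly in $x$.*

*Proof.* Let $N\sim\nu_x$, and let $M\in[0,2R]$ be $N$ minus the smallest point of its support. Then $s_x\le\mathbf E\binom M2\le R\,\mathbf EM$, which gives the first claim.

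Let $f(k)=\sum_{0\le i<k}\log(1+i/(2\lambda_x))$. The binomial series gives $\mathbf Ee^f=(4/e)^{\lambda_x}$ under $\mathrm{Poi}(\lambda_x)$. By (4), $\mathbf Ef(N)\le H_x+d_x+\lambda_x$. Concavity of the logarithm gives
$$f(N)\ge f(M)\ge\binom M2\frac{\log(1+R/\lambda_1)}{2R}.$$
Combining this with $s_x\le Rm_x$ and (17), we get
$$s_x\le\frac{O(R)\,(H_x+d_x)}{1+\log(1+R/\lambda_1)} .$$
The claim follows because $R\theta_0\le\delta\big(\log(1+R/\lambda_1)+\log(1/\delta)\big)$. ∎

### 4.7 Assembling the Upper Tail

**First inequality of Proposition 11.** Let $L=L_+(t)$. We may assume $L<\infty$, which forces $t\le t_{\max}$. By Lemma 7(b), $I_+(t)=O(\Phi(t))$, so we may also assume $L=O(\theta_0t)$.

Apply Lemma 14 to $\{W\ge\mu+t\}$, and Lemma 12 to the resulting subset. We obtain a profile whose laws are supported in intervals of length $2R$. With $d=\sum_{x\ne x^*}d_x$, it satisfies
$$G(m)+\sum_xs_x\ge t,\qquad H(m)+d\le(1+o(1))L .$$

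By Lemma 16, the displaced bins and the bins $1,x^*$ together contribute at most $o(t)$ to $\sum_xs_x$. Let $S$ be the sum of $s_x$ over the remaining bins. Then $G(m)+S\ge t-o(t)$ and $S\le Rn\le n^{3/2}$.

Choose a constant $C$ with $\gamma C\theta_0t>d$. Let $0<\theta\le C\theta_0$ with $\theta<1/\lambda_2$, and put $\theta'=\theta/(1+2\gamma)$. Each remaining bin has $m_x\theta'\le(1+\gamma)/(1+2\gamma)$. So (4) and Lemma 15 eventually give
$$\theta's_x-d_x\le(1+o(1))\psi_{m_x}(\theta')\le(1+o(1))\psi_{\lambda_x}((1+\gamma)\theta')\le\psi_{\lambda_x}(\theta).$$
The last two steps hold because $\psi_a(\theta)$ is a positive combination of monomials $a^j\theta^r$ with $2\le j\le r$.

Put $s=\max\{0,\ S/(1+2\gamma)-\gamma t\}$. We claim that $\psi^*(s)\le d$. This is clear if $s=0$. Otherwise, summing the last display gives
$$\theta s-\psi(\theta)\le d-\gamma\theta t$$
for all $\theta$ as above. If $C\theta_0<1/\lambda_2$, the left side is negative at $C\theta_0$. It is concave and vanishes at $0$, so it stays negative beyond that point. This proves the claim.

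Finally, $\max(G(m),0)+s\ge(1-4\gamma)t$ eventually. Replacing $m$ by $\lambda$ if $G(m)<0$, we conclude that
$$I_+((1-4\gamma)t)\le H(m)+d\le(1+o(1))L .$$

**Second inequality of Proposition 11.** We may assume $t\le t_{\max}$. Now let $L=I_+(t)+1=O(\theta_0t)$, and choose $s$ in (2) with $J(t-s)+\psi^*(s)\le L$.

*Step 1: moving away from the singularity of $\psi$.* The derivative $\psi'$ increases from $0$ to $\infty$ on $[0,1/\lambda_2)$. Let $\psi'(\theta_1)=s$, choose a constant $C$ with $\gamma C\theta_0t>L$, and put
$$\theta=\min\{\theta_1,\ (1-\gamma)/\lambda_2,\ C\theta_0\},\qquad s'=\psi'(\theta)\le s .$$
Then $\psi^*(s)\ge\psi^*(s')+\theta(s-s')$. We claim that some $u\in[0,t]$ satisfies
$$u+s'\ge(1-\gamma)t,\qquad J(u)+\psi^*(s')\le\frac{1+o(1)}{1-\gamma}L.\tag{18}$$

If $s-s'\le\gamma t$, take $u=t-s$. Otherwise $\gamma\theta t\le L$, which forces $\theta=(1-\gamma)/\lambda_2$. Then $t/\lambda_2=O(L)=O(t/\lambda_1)$, so $p_1=O(p_2)$ and $t_{\max}=\Omega(n^2)$. Since $t\le s/\gamma\le n^{3/2}/\gamma$, Lemma 7(c) applies with $a=o(1)$. It gives
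$$J(t-s')-J(t-s)\le\frac{s-s'+o(t)}{\lambda_1}\le\frac{\theta(s-s')}{1-\gamma}+o(L).$$
So $u=t-s'$ satisfies (18).

*Step 2: the profile.* By Lemma 7(a), choose an aligned load with $G(m)=u$ and $H(m)\le J(u)+1$. For $x\ge2$ put $c_x=\theta\lambda_x\le1-\gamma$ and
$$w_x=\frac{2\psi'_{\lambda_x}(\theta)}{\lambda_x^2}=e^\theta-1+\frac{\theta c_x}{1-c_x}.$$
Let $\nu_x=\mathrm{Poi}(m_x)$ if $x=1$ or $x$ is displaced. Let $\nu_x=\mathrm{NB}(m_x,w_x)$ otherwise, where $\mathrm{NB}(a,0)$ means $\mathrm{Poi}(a)$. The following hold uniformly in $x\ge2$.

- In case (G), $w_x=(1+o(1))\theta/(1-c_x)\to0$.
- In case (P), $w_x=(1+o(1))(e^\theta-1)$ and $\theta_0\lambda_x(1+w_x)\to0$.

In both cases $\lambda_xw_x=O(1)$ and $\theta_0\lambda_xw_x\to0$.

*Step 3: its cost.* We have $\psi^*(s')=\sum_{x\ge2}r_x$, where
$$r_x=\theta\psi'_{\lambda_x}(\theta)-\psi_{\lambda_x}(\theta)=\frac{\lambda_x^2}2h(e^\theta-1)+\frac12\sum_{j\ge3}\Big(1-\frac1j\Big)c_x^j .$$
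Thus $r_x\ge\lambda_x^2h(e^\theta-1)/2$. Since $h(e^\theta-1)\ge\theta^2/2$, we also have $r_x\ge\frac12g(c_x/(1-c_x))$.

Use the first bound of Lemma 8 in case (P) and the second in case (G). The negative binomial bins have $m_x\le(1+\gamma)\lambda_x$, so $d_x\le((1+\gamma)^2+o(1))r_x$ uniformly. By (18),
$$\mathrm{cost}\le\frac{(1+\gamma)^2+o(1)}{1-\gamma}L+O(1).$$

*Step 4: its gain.* A negative binomial bin has $s_x=m_x^2w_x/2$, which lies between $(1-\gamma)^2\psi'_{\lambda_x}(\theta)$ and $(1+\gamma)^2\psi'_{\lambda_x}(\theta)$. By (17), the displaced bins $x\ge2$ satisfy
$$\sum_{x\text{ displaced}}\psi'_{\lambda_x}(\theta)\le O(H(m))\sup_{x\ge2}\lambda_xw_x=o(t).$$
So the gain is at least $(1-\gamma)^3t-o(t)$, and $\sum_xs_x=O(t)$.

The hypotheses of Lemma 13 hold by (12), Lemma 7(a) and $\lambda_xw_x=O(1)$. That lemma gives
$$L_+((1-5\gamma)t)\le\frac{(1+\gamma)^2+o(1)}{1-\gamma}I_+(t)+O(1).$$
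Since $\gamma$ can be taken arbitrarily small, Proposition 11 and Theorem 1 follow. ∎

## 5 Conclusion

We have determined both tails of the collision estimator to first order, uniformly over all discrete distributions. The upper tail is governed by the cheapest combination of shifted means and overdispersion, and the lower tail by a single tilt. We leave open an explicit bound on $K(\eta)$ and the corresponding formula for collisions of higher order.

## References

1. M. Skorski. Concentration bounds for the collision estimator. arXiv:2006.07366, 2020.
2. M. Skórski. Birthday estimators are uniformly optimal for Rényi entropy. arXiv:2610.28581, 2026.
3. E. Giné, R. Latała and J. Zinn. Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, 13–38, 2000.
4. W. Hoeffding. Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.* 36, 1965.
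5. S. M. Mirakhmedov. The probabilities of large deviations associated with multinomial distributions. arXiv:2205.03317, 2022.
6. F. Gamboa, T. Klein and C. Prieur. Conditional large and moderate deviations for sums of discrete random variables. Combinatoric applications. arXiv:0707.1461, 2007.
7. D. Huang and S. Meyn. Generalized error exponents for small sample universal hypothesis testing. *IEEE Trans. Inform. Theory* 59, 2013.
8. S. Gupta and E. Price. Sharp constants in uniformity testing via the Huber statistic. arXiv:2206.10722, 2022.
9. A. V. Nagaev. Integral limit theorems taking large deviations into account when Cramér's condition does not hold, I. *Theory Probab. Appl.* 14, 1969.
10. J. Szavits-Nossan, M. R. Evans and S. N. Majumdar. Condensation transition in joint large deviations of linear statistics. arXiv:1406.3573, 2014.
11. I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* 12, 1984.
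12. G. Kozma and W. Samotij. Lower tails via relative entropy. arXiv:2104.04850, 2021.
13. S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
14. W. Whitt. Uniform conditional variability ordering of probability distributions. *J. Appl. Probab.* 22, 1985.
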